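# ON EQUILIBRIUM PRICING WITH RETAINED MONEY AND SMALL INCOME RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite sequence of Fisher markets in which consumers may retain money for later use but may not borrow. Utilities are sums of linear, concave power and logarithmic terms. Only incomes are random, and each varies by a factor of at most $1+\eta$. We ask how small the relative error in the consumers' optimality conditions can be made in polynomial time, with all markets clearing exactly. The answer depends on the number of random events, that is, of branching nodes in the explicitly given event tree: 1. With none, any accuracy is attainable; 2. With one, error $\eta^2/8$ is attainable and error $c\eta^2$ is PPAD-hard; 3. With two or more, error $\eta$ is attainable and error $c\eta$ is PPAD-hard. The lower bounds hold for linear utilities, for every fixed tree of the given kind and for every fixed rational $0<\eta\le1$. The constant $c>0$ depends only on the tree and its probabilities.

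*Mathematics subject classification:* 91B50, 90C33, 68Q17

*Key words:* Fisher market, Retained money, Income risk, Monotone variational inequality, PPAD

## 1. Introduction

Since the work of Eisenberg and Gale [10], convexity has been the main tool for computing market equilibria. Chen, Ye and Zhang [4] carried it in two further directions. They gave a convex program for a market with homogeneous utilities in which consumers may retain money. They also showed that the Fisher equilibrium set is convex for the non-homogeneous utilities $\sum_j a_j(x_j+b_j)^{d_j}$ and $\sum_j a_j\log(x_j+b_j)$, where $b_j\ge0$ and $0<d_j\le1$.

In [4] the value of retained money is part of the input. Ordinarily, however, money is retained in order to be spent. Its value then depends on later prices, which depend on what everyone retains and on incomes not yet known. If those incomes are almost certain, one expects the market to be almost as tractable as before. This suggests a quantitative question: *how much accuracy does a small amount of income risk cost?*

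We answer it for the separable utilities above and for every event tree. Suppose that each income varies by a factor of at most $1+\eta$, with $0<\eta\le1$ rational. In an $\epsilon$-equilibrium, budgets balance and markets clear exactly, and each consumer puts money only into uses whose marginal return is within a factor $e^{\epsilon}$ of her best. Under the non-degeneracy assumptions of Section 2, we prove the following.

1. With no random event, an $\epsilon$-equilibrium can be computed in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem 3.1).
2. With one random event, an $(\eta^2/8)$-equilibrium can be computed in polynomial time (Theorem 3.2). Computing a $c\eta^2$-equilibrium is PPAD-hard, even if utilities are linear and only one consumer has a random income (Theorem 4.1).
3. With two or more random events, an $\eta$-equilibrium can be computed in polynomial time (Theorem 3.2). Computing a $c\eta$-equilibrium is PPAD-hard, even if utilities are linear (Theorem 5.1).

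The algorithms take the tree as part of the input. The lower bounds hold for each fixed tree and each fixed $\eta$, with $c$ independent of $\eta$. The algorithm in item 3 simply ignores the risk. Thus, after a second coin flip, no polynomial algorithm improves on ignoring the risk by more than a constant factor in the worst case, unless PPAD is solvable in polynomial time. We do not determine the best constants. The lower bounds concern the largest error over all consumers, and not an average.

Holding money against income risk is a classical theme; see Bewley [3]. For the decision to retain, our error is a form of the Euler equation error of Judd [15]. The closest computational work we know is that of Goktas, Zhao and Greenwald [11]. They model infinite-horizon Fisher markets with savings as Stackelberg games and bound the number of rounds of value iteration, each round calling a min-max oracle. They do not study the dependence on the size of the risk. Static Fisher markets are PPAD-hard for separable piecewise-linear utilities [6, 9, 18]. Our hard instances, by contrast, have linear utilities and become easy when the risk is removed. Item 1 is to be expected from the theory of gross substitutes [7]. To our knowledge, the thresholds in items 2 and 3 are new.

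Logarithms are natural, and $\boldsymbol e$ is the vector of all ones. We write "poly" for a quantity bounded by a polynomial in the input length and the number of bits of the requested accuracy.

## 2. The Market with Retained Money

An *event tree* is a finite rooted tree with all leaves at the same depth. The nodes of depth $t$ are the states of day $t$. Node $k$ has probability $\pi_k>0$ and parent $k^-$, and $\mathbf E_k$ denotes conditional expectation over its children. A *random event* is a node with at least two children. Each good belongs to one day, and one unit of it is on sale at every node of that day. A day may have no goods.

Consumer $i$ receives income $w_{ik}\ge0$ at node $k$. Given prices, she chooses purchases $x_{ijk}$ and retained money $s_{ik}$ to solve

$$
\begin{array}{ll}
\text{maximize} & \sum_k\pi_k\sum_j u_{ij}(x_{ijk})\\
\text{subject to} & \sum_j p_{jk}x_{ijk}+s_{ik}\le w_{ik}+s_{ik^-},\quad\forall k,\\
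& x_{ijk},\ s_{ik}\ge0,
\end{array}\tag{2.1}
$$

where nothing is carried into the root. As in [4],

$$
u_{ij}(x)=a_{ij}(x+b_{ij})^{d_{ij}}\quad\text{or}\quad u_{ij}(x)=a_{ij}\log(x+b_{ij}),\tag{2.2}
$$

with $a_{ij},b_{ij}\ge0$ and $0<d_{ij}\le1$. She *values* $j$ if $a_{ij}>0$. All data are rational, and the numerators and denominators of the exponents are written in unary. The market has *risk at most $\eta$* if

$$
w_{ik}\le(1+\eta)w_{il}\quad\text{for all }i\text{ and all nodes }k,l\text{ of the same day.}
$$

In particular, whether a consumer has income depends only on the day. We assume throughout:

- **(A1)** A consumer who has income on a day values some good of that day.
- **(A2)** Each good is valued by some consumer who has income on its day.
- **(A3)** If $u'_{ij}(0)=\infty$, then $i$ has income on the day of $j$.

### 2.1. Conditions for an equilibrium

The *uses* of consumer $i$ at node $k$ are the goods on sale there that she values, together with retention if she values a good of a later day. A *plan* divides her cash $w_{ik}+s_{ik^-}$ among these uses, for all $i$ and $k$. It is determined by the vector $\boldsymbol m$ of *bids* $m_{ijk}$ on goods. The plans form a nonempty polytope $Z$. Setting $p_{jk}=\sum_i m_{ijk}$ and $x_{ijk}=m_{ijk}/p_{jk}$ clears every market.

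The *return* of good $j$ is $R_{ij}(m_{ijk},p_{jk})$, where

$$R_{ij}(m,p)=u'_{ij}(m/p)/p .$$

Working back from the leaves, let $\lambda_{ik}$ be the largest return among the uses of $i$ at $k$, where

$$\text{return of retention}=\mathbf E_k[\lambda_{il}].\tag{2.3}$$

Pairs $(i,k)$ without uses have no cash and are ignored.

A plan is an *$\epsilon$-equilibrium* if prices are positive, returns are finite, and every use that receives money has return at least $e^{-\epsilon}\lambda_{ik}$. For $\epsilon=0$ these are the optimality conditions of (2.1), with multipliers $\pi_k\lambda_{ik}$.

### 2.2. Two monotonicity properties

For the utilities (2.2), the curvature $\alpha=-xu''(x)/u'(x)$ lies in $[0,1]$. Hence $u'$ is nonincreasing, $xu'(x)$ is nondecreasing, and

$$R_{ij}\text{ is nonincreasing in each argument and homogeneous of degree }-1.\tag{2.4}$$

The first lemma completes a square in the manner of Mitjushin and Polterovich [16].

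**Lemma 2.1.** *For one good at one node, with positive bids $m_i$, let $g_i(\boldsymbol m)=\log R_{ij}(m_i,\sum_{i'}m_{i'})$. Then*

$$\sum_i\big(g_i(\boldsymbol m)-g_i(\boldsymbol m')\big)(m_i-m_i')\le0 .$$

*On $\{\boldsymbol m\ge\tau\boldsymbol e\}$, the map $g$ is $(1/\tau)$-Lipschitz in the maximum norm.*

*Proof.* Differentiate in the direction $dm_i=m_i\xi_i$, and put $\bar\xi=\sum_i m_i\xi_i/\sum_i m_i$. Then $dg_i=-\alpha_i\xi_i-(1-\alpha_i)\bar\xi$, which gives the Lipschitz bound. Moreover,

$$-\sum_i dg_i\,dm_i=\sum_i m_i\Big[\alpha_i(\xi_i-\bar\xi/2)^2+(1-\alpha_i/4)\bar\xi^{\,2}\Big]\ge0 .$$

Integrate along the segment from $\boldsymbol m'$ to $\boldsymbol m$. □

The second lemma is a robust form of the largest-ratio argument for gross substitutes [2]. It does not use (A1)–(A3).

**Lemma 2.2.** *Let the tree be a path, and let $N$ bound the number of goods plus the number of pairs $(i,k)$. Let $\boldsymbol m$ and $\boldsymbol m'$ be $\gamma$-equilibria for incomes $\boldsymbol w\le\boldsymbol w'$. Then $\lambda'_{ik}\le e^{2N\gamma}\lambda_{ik}$ for all $i,k$.*

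*Proof.* Regard a plan as a flow. The vertices are the pairs $(i,k)$ and the goods, and each use is an arc from a pair to a good or to the consumer's next pair. Give a pair the height $\log(\lambda'_{ik}/\lambda_{ik})$ and a good the height $\log(p_j/p'_j)$.

Suppose some height exceeds $2N\gamma$. Then there is $h\ge0$ such that the set $S$ of vertices higher than $h+2\gamma$ is nonempty and all other vertices have height at most $h$. Put $K=e^{h+\gamma}$. Let $\Delta$ be the first flow minus $K$ times the second. We claim that $\Delta\le0$ on arcs entering $S$ and $\Delta\ge0$ on arcs leaving $S$.

In either plan $\lambda$ is nonincreasing along a retention arc, and it drops by a factor of at most $e^\gamma$ if the arc carries money. So the height rises by at most $\gamma$ along a retention arc used by $\boldsymbol m$, and falls by at most $\gamma$ along one used by $\boldsymbol m'$. This proves the claim for retention arcs.

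If a bid arc enters $S$ and $m>Km'$, then also $p>Kp'$, and (2.4) gives

$$R(m,p)<R(m',p')/K\le\lambda'/K\le e^{-\gamma}\lambda .$$

This contradicts $m>0$. If a bid arc leaves $S$ and $m<Km'$, then $m'>0$ and $p\le Kp'$, so

$$R(m,p)\ge R(m',p')/K\ge e^{-\gamma}\lambda'/K>\lambda,$$

which is also impossible. The claim follows.

Conservation of money on $S$ reads

$$\sum_{(i,k)\in S}(w_{ik}-Kw'_{ik})+\Delta(\text{entering})=\Delta(\text{leaving})+\sum_{j\in S}(p_j-Kp'_j).$$

The left side is nonpositive. Hence $S$ contains no good, and $\Delta=0$ on every leaving arc.

Take a pair in $S$ of the latest possible day. Retention is not a best use for it under $\boldsymbol m'$, since otherwise the next pair would be at least as high. So $\lambda'=R(m',p')$ for some good, and for this good $m=Km'$ and $p\le Kp'$. Then $\lambda\ge\lambda'/K$, contradicting membership in $S$. □

## 3. Computing an Approximate Equilibrium

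### 3.1. The geometric equilibrium

Define a *geometric $\gamma$-equilibrium* as in Section 2.1, but with the mean in (2.3) replaced by $\exp\mathbf E_k[\log\lambda_{il}]$. This is the substitution made when an Euler equation is log-linearized. Here it turns the problem into a monotone variational inequality. For linear utilities, that inequality is the optimality condition of Shmyrev's convex program [17], averaged over the tree. On a path the substitution changes nothing.

**Theorem 3.1.** *On any event tree, a geometric $\gamma$-equilibrium can be computed in time polynomial in the input length and $\log(1/\gamma)$, for $0<\gamma\le1$. If there is no random event, it is a $\gamma$-equilibrium.*

*Proof.* We use two parameters of size $2^{-\mathrm{poly}}$: first $\tau$ is fixed as required in Step 3, and then $\zeta$ as required in Step 2. Let $g(\boldsymbol m)$ be the vector of log-returns of goods, evaluated at the padded bids $\boldsymbol m+\tau\boldsymbol e$. Write $\langle g,\boldsymbol m\rangle=\sum\pi_kg_{ijk}m_{ijk}$. By Lemma 2.1, $-g$ is monotone and Lipschitz on $Z$. Put

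$$\Gamma(\boldsymbol m)=\max_{\boldsymbol m'\in Z}\langle g(\boldsymbol m),\boldsymbol m'-\boldsymbol m\rangle .$$

A continuous variational inequality on a nonempty compact convex set has a solution [13], so $\Gamma(\boldsymbol m^*)=0$ for some $\boldsymbol m^*\in Z$.

*Step 1: a plan with $\Gamma\le\zeta$.* Run the central-cut ellipsoid method [12] in the affine hull of $Z$, with the extra-gradient cut of [1]. A center outside $Z$ is cut off by a violated constraint. At a center $\boldsymbol m\in Z$, linear programming with a rational approximation of $g$ either certifies $\Gamma(\boldsymbol m)\le\zeta$, and we stop, or finds $\boldsymbol m'\in Z$ with $\langle g(\boldsymbol m),\boldsymbol m'-\boldsymbol m\rangle\ge\zeta/2$.

In the second case let $\boldsymbol m''=\boldsymbol m+t(\boldsymbol m'-\boldsymbol m)$, where $t=2^{-\mathrm{poly}}$ is small enough that $\langle g(\boldsymbol m''),\boldsymbol m'-\boldsymbol m\rangle\ge\zeta/4$. Monotonicity gives $\langle g(\boldsymbol m''),\boldsymbol m^*-\boldsymbol m''\rangle\ge0$. Therefore

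$$\langle g(\boldsymbol m''),\boldsymbol m^*-\boldsymbol m\rangle\ge t\zeta/4 .$$

Cutting through $\boldsymbol m$ with a rational approximation of $g(\boldsymbol m'')$ thus preserves the set $\boldsymbol m^*+t'(Z-\boldsymbol m^*)$, for a fixed $t'=2^{-\mathrm{poly}}$. This set has volume at least $2^{-\mathrm{poly}}$, so the method stops after polynomially many cuts.

*Step 2: emptying the poor uses.* Let $\mu_{ik}=\log\lambda_{ik}$ be computed from $g(\boldsymbol m)$ with geometric means. The *slack* of a use is $\mu_{ik}$ minus its log-return. Multiply the budget equations of any plan $\boldsymbol m'$ by $\pi_k\mu_{ik}$ and add. This gives

$$\langle g(\boldsymbol m),\boldsymbol m'\rangle=\sum_{i,k}\pi_kw_{ik}\mu_{ik}-\sum_{\text{uses}}\pi_k\cdot(\text{money under }\boldsymbol m')\cdot(\text{slack}).$$

Some plan employs only uses of slack zero. Hence $\Gamma(\boldsymbol m)$ equals the last sum at $\boldsymbol m'=\boldsymbol m$.

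Mark a set of uses that includes all those of slack above $\gamma/2$ and none of slack below $\gamma/4$. The marked uses hold at most $4\zeta/(\gamma\min_k\pi_k)$ in total. Going down the tree, let each consumer divide her cash in the old proportions, with the shares of marked uses redirected to an unmarked use. If she had no cash before, all of it goes to an unmarked use.

No bid moves by more than twice the total marked money. For small $\zeta$, no log-return then moves by more than $\gamma/8$. Every use that receives money now has slack at most $3\gamma/4$.

*Step 3: removing the padding.* Let there be $n$ goods and $T$ days, and let $\bar u=\max u'_{ij}(1)$. Since $xu'(x)$ is nondecreasing, a bid $m$ has return at most $\bar u/m$. A consumer with cash $q$ puts at least $q/(n+1)$ into some use. Backward induction therefore gives

$$\mu_{ik}\le\log(\bar u/q)+T\big(1+\log(n+1)\big).$$

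So wherever she has income, her returns are at most $2^{\mathrm{poly}}$. This bound and the following ones do not depend on $\tau\le1$.

By (A2), all padded prices lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. If $u'_{ij}(0)=\infty$, then (A3) and the unary exponents show that the padded bid is at least $2^{-\mathrm{poly}}$. For the other valued pairs, $\log u'_{ij}$ is $2^{\mathrm{poly}}$-Lipschitz on $[0,1]$. Removing the padding thus moves each log-return by at most $2^{\mathrm{poly}}\tau\le\gamma/8$. All uses that receive money have slack at most $\gamma$. □

Exact equilibria always exist, so the search problems below are total. To see this, solve the padded variational inequality with returns in place of log-returns. The identity of Step 2, with arithmetic means, shows that only best uses receive money. The bounds of Step 3 still hold, and a limit point as $\tau\to0$ is an equilibrium.

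### 3.2. The error caused by risk

**Theorem 3.2.** *Let the risk be at most $\eta\in(0,1]$. An $\eta$-equilibrium can be computed in polynomial time. If there is only one random event, so can an $(\eta^2/8)$-equilibrium.*

*Proof.* We use the inequality $\log(1+\eta)\le\eta-\eta^2/6$.

For the first claim, form the riskless market in which each consumer receives her smallest income of each day. Compute an $(\eta^2/6)$-equilibrium of it. At each node of the tree, let every consumer divide her cash in the proportions she uses on that day in the riskless plan.

By forward induction, all cash holdings, bids and prices are between $1$ and $1+\eta$ times their riskless values. By (2.4) and backward induction, all returns are between $(1+\eta)^{-1}$ and $1$ times theirs. The error is at most $\eta^2/6+\log(1+\eta)\le\eta$.

For the second claim, let $N$ count the goods and the pairs $(i,k)$. Compute a geometric $\gamma$-equilibrium with $\gamma=\eta^3/(100N)$. Each child $l$ of the random event starts a path. On this path the plan is a $\gamma$-equilibrium, once the money carried into $l$ is counted as income.

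Let $l'$ be another child. Multiplying all money on its path by $1+\eta$ divides the returns by $1+\eta$ and makes the incomes dominate those on the path of $l$. Lemma 2.2 yields

$$\log\lambda_{il'}-\log\lambda_{il}\le\log(1+\eta)+2N\gamma\le\eta(1-\eta/7).$$

If a random variable $X$ ranges over an interval of length $\ell$, then $0\le\log\mathbf Ee^X-\mathbf EX\le\ell^2/8$, by Jensen's inequality and Hoeffding's lemma [14]. Restoring the arithmetic mean at the random event therefore raises the log-return of retention by an amount between $0$ and $\eta^2/8-\eta^3/56$. The same bounds pass to the earlier nodes, and no other return changes. The total error is at most $\gamma+\eta^2/8-\eta^3/56\le\eta^2/8$. □

## 4. The Markets with One Random Event

Fix a tree with a random event. Call the day of the earliest one *today*, and the next day *tomorrow*. Single out one of tomorrow's nodes as the *H-node*, of probability $\pi$, and call the others *T-nodes*. In this section no other day has goods or incomes. All utilities are linear, and "values $j$ at $a$" means $u_{ij}(x)=ax$.

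It suffices to treat $\eta\le1/10$, since replacing $\eta$ by $\eta/10$ changes only the constant $c$. Put

$$\rho=\frac{\eta}{100},\qquad\beta=\frac{\pi(1+\eta/2)}{1+\pi\eta/2},\qquad\kappa=\frac{\min\{\beta,1-\beta\}}5,$$

and assume $\epsilon\le\kappa\rho$. Constants in $O(\cdot)$ depend only on the tree.

### 4.1. Networks of savers

A *network* has goods of type 0, sold today, and goods of types H and T, sold tomorrow. Good $j$ has a *size* $D_j>0$.

A *saver* is attached to three goods $A,B,C$ of types 0, H, T. She has a *capacity* $\delta>0$ and parameters $0\le\theta\le\rho$ and $|\phi|\le\rho$. Her only income is $2\delta$ today. She values $A,B,C$ at

$$(1+\phi)(1+\pi\eta/2)D_A,\qquad(1+\theta)(1+\eta/2)D_B,\qquad D_C .$$

She is *plain* if $\theta=\phi=0$. We require the total capacity attached to each good $j$ to be at most $D_j/2$.

The remaining consumers keep prices near the sizes, in the spirit of the price-regulating markets of [5]. Let $\Sigma=\sum_jD_j$ and $W=1000\Sigma/\eta$, and add two goods $E_H,E_T$ tomorrow.

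- For $\tau\in\{H,T\}$, *guard* $\tau$ has income $W$ tomorrow. She values $E_\tau$ at $W$, and each good $j$ of type $\tau$ at $(1-\eta/4)D_j$. Guard H receives an extra $\eta W$ at the T-nodes. This is the only random income.
- Each network good $j$ has an *anchor*. Her income, on the day of $j$, is $D_j$ minus the capacity attached to $j$. She values $j$ at $D_j$. If $j$ has type $\tau\in\{H,T\}$, she also values $E_\tau$ at $(1-\eta/4)W$.

This market satisfies (A1)–(A3) and has risk at most $\eta$.

Write a saver's retained money as $\delta+z$, and call $z\in[-\delta,\delta]$ her *flow*. Let $f_j$ be the sum of the flows attached to $j$. Define

$$\bar p_j=\begin{cases}D_j-f_j&\text{for type 0},\\ D_j+f_j&\text{for types H and T},\end{cases}\qquad y_j=\frac{D_j}{\bar p_j}-1 .$$

We call $y_j$ the *signal* of $j$. For type 0, $\bar p_j$ is the actual price. Since $|f_j|=\bar p_j|y_j|$,

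$$\tfrac12D_j|y_j|\le|f_j|\le\tfrac32D_j|y_j| .\tag{4.1}$$

**Lemma 4.1.** *In an $\epsilon$-equilibrium, each saver has numbers $\hat y_B,\hat y_C\in[-0.3\eta,0.3\eta]$ with the following properties.*

1. *For $j=B,C$: if $|y_j|\le\rho$ then $\hat y_j=y_j$; if $y_j>\rho$ then $\hat y_j>\rho$; and if $y_j<-\rho$ then $\hat y_j<-\rho$.*
2. *Her flow is $\delta$ if $G>2\epsilon$, and is $-\delta$ if $G<-2\epsilon$, where*
$$G=\beta(1+\theta)(1+\hat y_B)+(1-\beta)(1+\hat y_C)-(1+\phi)(1+y_A).$$

*Moreover, $|y_A|\le\eta/2$ for every good $A$ of type 0.*

*Proof.* Fix a node of tomorrow and put $v_j=D_j/p_j$. The price of $E_\tau$ is at most $1.2W$. So a guard bids on a network good $j$ only if $p_j\le2D_j$, and she spends at most $2\Sigma$ on such goods. The anchors hold at most $\Sigma$. Consequently each guard bids on her good $E_\tau$, and

$$
\begin{array}{ll}
|p_{E_H}-(1+\eta)W|\le2\Sigma&\text{at the T-nodes},\\
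|p_{E_\tau}-W|\le2\Sigma&\text{in all other cases}.
\end{array}\tag{4.2}
$$

As the guard bids on $E_\tau$, goods of type $\tau$ satisfy $(1-\eta/4)v_j\le e^\epsilon W/p_{E_\tau}$. Hence

$$v_j\le1+0.3\eta\ \text{ always},\qquad v_j\le\frac{1+0.3\eta}{1+\eta}\ \text{ for type H at a T-node}.\tag{4.3}$$

Say that a good of type $\tau$ is *at home* at a $\tau$-node. For a good $j$ at home, (4.2) gives three facts:

- its guard bids on $j$ only if $v_j\ge1+\eta/5$;
- its anchor bids on $E_\tau$ only if $v_j\le1-\eta/5$;
- its anchor bids on $j$ only if $v_j\ge1-0.3\eta$.

If $v_j<1-0.3\eta$, only savers would bid on $j$. They hold at most $D_j$, which would give $v_j\ge1$. So $|v_j-1|\le0.3\eta$ at home.

By (4.3), a saver's return from $C$ at the H-node is at most $1+0.3\eta$. Her return from $B$ at a T-node is at most $1-0.15\eta$. In both cases this is less than $e^{-\epsilon}$ times what her home good would return at $v=1-\rho$.

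Thus, at home, $v_j\ge1-\rho$ implies that the anchor and the attached savers bid all their cash on $j$, so that $v_j\le1+y_j$. Likewise, $v_j\le1+\rho$ implies that the guard does not bid on $j$, so that $v_j\ge1+y_j$. Together these show that $v_j-1$ has the properties asked of $\hat y_j$ in item 1.

Divide the saver's $\lambda$ by $(1+\theta)(1+\eta/2)$ at the H-node, and leave it unchanged at the T-nodes. The result equals the $v_j$ of her home good if $v_j\ge1-\rho$, and lies in $[v_j,1-\rho)$ otherwise. Let $1+\hat y_j$ be its conditional mean over the home nodes of $j$. Item 1 follows.

Now $G$ is her return from retention minus her return from $A$, both divided by $1+\pi\eta/2$. The first of these normalized returns is at most $1.04$, which gives item 2.

Finally, if $y_A>\eta/2$, every saver attached to $A$ has $G<-2\epsilon$. Then $f_A\le0$, so $y_A\le0$, a contradiction. The case $y_A<-\eta/2$ is symmetric. □

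A plain saver with enough capacity enforces a linear relation.

**Lemma 4.2.** *Let a plain saver of capacity $\delta$ be attached to $A,B,C$, and let $j$ be one of these goods. Suppose that, in an $\epsilon$-equilibrium, her other two goods have signals of absolute value at most $\kappa\rho$. Suppose also that the sum of the other flows at $j$ has absolute value at most $\delta-2\rho D_j$. Then*

$$|\beta y_B+(1-\beta)y_C-y_A|\le2\epsilon .\tag{4.4}$$

*Proof.* Let $j=B$. If $y_B<-\rho$, then $G<-5\kappa\rho+2\kappa\rho<-2\epsilon$. So $z=-\delta$, whence $f_B<0$ and $y_B>0$, a contradiction. Similarly $y_B>\rho$ is impossible. Now (4.1) gives $|f_B|<2\rho D_B$, so $|z|<\delta$. Hence $|G|\le2\epsilon$, which is (4.4).

The case $j=C$ is identical. For $j=A$, the sign of the signal in $G$ and the sign of the flow in $\bar p_A$ are both reversed, so the same argument applies. □

### 4.2. The reduction

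An instance of Pure-Circuit has variables with values in $\{0,1,\bot\}$, each the output of exactly one gate. The gates impose the following constraints.

- NOT negates its input if that input is 0 or 1.
- NOR outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output is 0 or 1, and both equal the input if the input is 0 or 1.

Satisfying all gates is PPAD-complete, even if every variable is an input of exactly one gate [8, Corollary 2.3].

Represent a variable by $X_i\in[-1,1]$, reading $1$ as 1, $-1$ as 0, and anything else as $\bot$. To each variable assign a form

$$\Lambda_i=\sigma(X_u+X_v)+\sigma',\qquad\sigma,\sigma'\in\{\pm1\},$$

in the inputs of its gate, with $u=v$ allowed. For NOR and NOT take $-X_u-X_v-1$. For the two outputs of PURIFY take $2X_u+1$ and $2X_u-1$. Each variable occurs at most four times in these forms. All gates are satisfied provided that

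$$\Lambda_i\ge1\Rightarrow X_i=1,\qquad\Lambda_i\le-1\Rightarrow X_i=-1,\qquad\forall i.\tag{4.5}$$

The idea is as follows. A flow $X_i$ produces a signal of order $\eta^2$ at a large good. Plain savers amplify it to order $\eta$. A saver whose values differ from theirs by order $\eta$ then feels an effect of order $\eta^2$, large enough to outweigh her own effect on prices.

**Construction.** Let $K$ be a large integer depending only on the tree, and put

$$M=K/\eta^2,\qquad\epsilon=\eta^2/K^2=1/(KM).$$

Let $L$ be least with $2^L\ge4/((1-\beta)\rho)$, so that $2^L=O(1/\eta)$.

Each variable $i$ has an *output* good $Q_i$ of type T and size $M$. There are three *ground* goods $N_0,N_H,N_T$, one of each type. Their sizes are chosen last, so large that (4.1) bounds their signals by $\epsilon$ in absolute value.

For each $i$, create a separate copy of the following *inner* goods, in order. The letters $A,B,C$ indicate types 0, H, T. Each inner good comes with a plain saver, its *owner*, who is attached to it and to the two goods shown. Put $Y=(1-\beta)(y_{Q_u}+y_{Q_v})$. The last column gives the signal that would result if (4.4) held without error and the grounds had signal zero.

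| Inner good | Owner's other goods | Ideal signal |
|---|---|---|
| $A'$ | $N_H,\ Q_u$ | $(1-\beta)y_{Q_u}$ |
| $B'$ | $A',\ N_T$ | $(1-\beta)y_{Q_u}/\beta$ |
| $A_0$ | $B',\ Q_v$ | $Y$ |
| $B_l$ | $A_{l-1},\ N_T$ | $2^{l-1}Y/\beta$ |
| $C_l$ | $A_{l-1},\ N_H$ | $2^{l-1}Y/(1-\beta)$ |
| $A_l$ | $B_l,\ C_l$ | $2^lY$ |
| $C^*$ (only if $\sigma=1$) | $A_L,\ N_H$ | $2^LY/(1-\beta)$ |
| $B^*$ | $N_0,C^*$ if $\sigma=1$; $A_L,N_T$ if $\sigma=-1$ | $-\sigma2^LY/\beta$ |
| $A^*$ | $B^*,\ N_T$ | $-\sigma2^LY$ |

The three rows with index $l$ are repeated for $l=1,\dots,L$.

Finally, attach a saver of capacity 1, the *reader*, to $A^*,B^*,Q_i$. Her flow is $X_i$. Her parameters are defined by

$$\theta-\phi=2^{1-L},\qquad\beta\theta-\phi=2\sigma'(1-\beta)/M.\tag{4.6}$$

Thus $\theta=2^{1-L}/(1-\beta)-2\sigma'/M$, where the first term lies in $(\rho/4,\rho/2]$. For large $K$ we have $0\le\theta\le\rho$ and $|\phi|\le\rho$.

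Sizes and capacities are assigned in reverse order. Good $A^*$ has size 6, and its owner has capacity 2. Good $B^*$ has size 8, and its owner has capacity $7\eta$. For any other inner good $j$, let $\ell_j$ be the total capacity of the later owners attached to it. Its size and its owner's capacity are

$$D_j=5\ell_j,\qquad\delta_j=\ell_j+2\rho D_j=(1+10\rho)\ell_j .\tag{4.7}$$

Apart from the factors $1+10\rho$, these capacities double once for each $l$. So they are at most $7\eta\,2^L(1+10\rho)^{2L+4}=O(1)$. For large $K$, every good $j$ has attached capacity at most $D_j/2$. The construction takes polynomial time.

**The signals.** Consider an $\epsilon$-equilibrium. The capacity attached to an output is $O(1)$, so its signal is $O(1/M)$.

Every owner meets the flow hypothesis of Lemma 4.2 at the good she owns. This is immediate from the capacities, except at $B^*$. There the two other savers are exactly those attached to $A^*$. Their flows sum to $f_{A^*}$, and Lemma 4.1 and (4.1) give

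$$|f_{A^*}|\le4.5\eta\le7\eta-16\rho .$$

Apply Lemma 4.2 to the inner goods in order. Up to $A_0$, the signals are within $O(\epsilon)$ of the ideal ones. Each stage gives $|y_{A_l}-2y_{A_{l-1}}|\le8\epsilon$. So every signal is within $O(2^L\epsilon)$ of its ideal value, and has absolute value

$$O\big(2^L(1/M+\epsilon)\big)=O(\eta/K).$$

For large $K$ this is at most $\kappa\rho$, which justifies each next application of the lemma. We conclude that $|y_j|\le\zeta\rho$ for all inner goods, with $\zeta=O(1/K)$.

**The flows.** By (4.1), $|f_j|\le2\zeta\rho D_j$ at every inner good. The flow of the owner of $B^*$ is $f_{B^*}-f_{A^*}$, of absolute value at most $28\zeta\rho\le7\zeta\eta$. So she uses at most a fraction $\zeta$ of her capacity.

By (4.7) and reverse induction, the same holds for each earlier owner, since her flow has absolute value at most $\zeta\ell_j+2\zeta\rho D_j=\zeta\delta_j$. The owners attached to an output therefore contribute only $O(1/K)$ to its net flow. Hence

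$$y_{Q_i}=-\frac{X_i+O(1/K)}{M}.\tag{4.8}$$

**The readers.** The owner of $A^*$ enforces $\beta y_{B^*}=y_{A^*}+O(\epsilon)$. All three signals of a reader have absolute value at most $\rho$. By (4.6), the table and (4.8), her value of $G$ is

$$
\begin{aligned}
G&=(\beta\theta-\phi)+(\theta-\phi)y_{A^*}+(1-\beta)y_{Q_i}+O(\epsilon)\\
&=\frac{1-\beta}{M}\big(2\Lambda_i-X_i+O(1/K)\big).
\end{aligned}
$$

If $\Lambda_i\ge1$, then $2\Lambda_i-X_i\ge1$. For large $K$ this gives $G>2/(KM)=2\epsilon$, so $X_i=1$. The case $\Lambda_i\le-1$ is symmetric. Hence (4.5) holds, and we have proved

**Theorem 4.1.** *For every event tree with at least one random event there is $c>0$ with the following property. For every fixed rational $\eta\in(0,1]$, computing a $c\eta^2$-equilibrium of a market on that tree with risk at most $\eta$ is PPAD-hard. This holds even if all utilities are linear and only one consumer has a random income.*

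## 5. The Markets with Two or More Random Events

Lemma 2.2 fails when more risk lies ahead. A consumer who can choose the cheaper of two goods gains from fluctuating prices, an observation going back to Waugh [19]. Here the gain is of order $\eta$. We compound it $O(1/\eta)$ times, so that a small risk at the second event becomes a risk of constant size at the first.

Fix a tree with at least two random events. All the later ones descend from the earliest. Choose the H-node so that its subtree contains a random event, and let $k_1$ be the earliest one in that subtree. Call the day after that of $k_1$ the *late day*. Let $\chi$ be the indicator of one child of $k_1$, of conditional probability $\pi'$. Put

$$\Delta=\tfrac12\pi'(1-\pi')\eta,\qquad J=\lceil1/(3\Delta)\rceil .$$

Let $c_0>0$ be a small rational constant depending on the tree. We may assume $\eta\le c_0$, by replacing $\eta$ with $c_0\eta$. Put $\epsilon=c_0\eta$.

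**Construction.** Start from the market of Section 4 built for risk $1/10$. For small $c_0$, our $\epsilon$ is below the error that this market tolerates. Delete the extra income of guard H.

Add goods $F_0,\dots,F_J$ tomorrow, and goods $U_h,V_h$ on the late day for $1\le h\le J$. With $n_r=W\epsilon^{\,r-2J-1}$, give $F_h$ size $n_{2h}$, and give $U_h$ and $V_h$ size $n_{2h-1}$. Add the following consumers, each of whom values the goods named at their sizes.

- One consumer has income $n_0$ tomorrow and values $F_0$.
- Each of $U_h,V_h$ has a *holder*, who values only that good and has income $n_{2h-1}/4$ on the late day. At the children of $k_1$, this income is multiplied by $1+\eta\chi$ for $U_h$, and by $1+\eta(1-\chi)$ for $V_h$.
- Each of $U_h,V_h$ has a *link*, who has income $2n_{2h-1}$ tomorrow and values that good and $F_{h-1}$.
- For each $h\ge1$, a *chooser* has income $2n_{2h}$ tomorrow and values $F_h,U_h,V_h$.

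Finally, add a *switch*. She has income $W/10$ tomorrow, and values $E_H$ at $W$ and $F_J$ at $\frac34n_{2J}$.

The market satisfies (A1)–(A3) and has risk at most $\eta$. For fixed $\eta$ it is built in polynomial time. For a new good, let $q$ denote its price divided by its size. Its return is $1/q$ to everyone who values it, except the switch.

**Lemma 5.1.** *If $c_0$ is small enough, every $\epsilon$-equilibrium has $q(F_J)\le0.7$ at the H-node and $q(F_J)\ge0.9$ at the T-nodes.*

*Proof.* Fix a node of tomorrow, and take means over its descendants on the late day. The links and the switch contribute at most $4\epsilon$ to any $q(F_h)$. A chooser contributes at most $2\epsilon$ to $q(U_h)$ or $q(V_h)$. In particular, $q(F_0)=1+O(\epsilon)$.

Suppose $\bar q=q(F_{h-1})\in[1/2,3/2]$. The link of $U_h$ must eventually spend on $U_h$ all that she retains. If she retained nothing, then $q(U_h)\le0.3$ throughout, and she could not spend on $F_{h-1}$. If she retained everything, then $q(U_h)\ge2$ throughout, and she could not retain. So she does both, and the harmonic mean of $q(U_h)$ is $\bar q+O(\epsilon)$.

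The values of $q(U_h)$ are at least $1/4$ and differ by $O(\eta)$. Their harmonic and arithmetic means therefore differ by $O(\eta^2)$. The same holds for $V_h$. Up to errors $O(\epsilon+\eta^2)$, we obtain

$$q(U_h)=\bar q+\tfrac\eta4(\chi-\pi'),\qquad q(V_h)=\bar q-\tfrac\eta4(\chi-\pi')$$

below the H-node, and $q(U_h)=q(V_h)=\bar q$ below a T-node.

The chooser's return from retention is the mean of $1/\min\{q(U_h),q(V_h)\}$, which is $1/(\bar q+O(\eta))$. Retaining everything would give $q(F_h)\le4\epsilon$, and retaining nothing would give $q(F_h)\ge2$. Both violate her conditions, so she too does both. Hence $q(F_h)$ is within $O(\epsilon)$ of the harmonic mean of that minimum. The mean of $\frac\eta4|\chi-\pi'|$ is $\Delta$, so

$$q(F_h)=q(F_{h-1})+O(\epsilon+\eta^2)-\begin{cases}\Delta&\text{at the H-node},\\0&\text{at a T-node}.\end{cases}$$

Over $J=O(1/\eta)$ steps the errors total $O(c_0)$, which we may take to be below $1/100$. As $1/3\le J\Delta\le1/3+\Delta$, the induction stays within $[1/2,3/2]$ and ends with the stated bounds. □

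Whatever the switch does, the price of $E_H$ is at most $1.2W$. As in Lemma 4.1, each guard then spends at most $2\Sigma$ on network goods. So the price of $E_H$ is within $2\Sigma=W/5000$ of $W$ plus the switch's bid, and the switch's return from $E_H$ lies in $[0.9,1.01]$.

By Lemma 5.1, her return from $F_J$ exceeds $1.07$ at the H-node and is below $0.84$ at the T-nodes. She therefore bids nothing on $E_H$ at the H-node, and bids $W/10$ on it at the T-nodes.

This gives (4.2) for risk $1/10$. The deleted income was used only to establish (4.2), and no new consumer values a network good. The rest of Section 4 thus applies unchanged, and the readers' flows satisfy (4.5). Together with Theorem 3.2, the following result completes the classification.

**Theorem 5.1.** *For every event tree with at least two random events there is $c>0$ with the following property. For every fixed rational $\eta\in(0,1]$, computing a $c\eta$-equilibrium of a market on that tree with risk at most $\eta$ is PPAD-hard, even if all utilities are linear.*
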